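# Limits of CUSUM aggregation in panel data under marginal mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing for a change-point in the mean of $n$ time series of length $T$, when the series have sub-exponential moments and geometric mixing is assumed only for groups of at most $k$ of them. The case $k=1$ is the setting of the double CUSUM theory of Cho (2016). We require the size to vanish over all such panels, but ask for power only under i.i.d. Gaussian noise. Throughout, $n$ grows polynomially in $T$ and the change-point stays a fixed fraction of $T$ away from the ends.

For $k=1$, aggregation cannot improve on the maximum of the CUSUMs. For every jump vector, specified up to the signs and order of its entries, if any test is consistent then a maximum CUSUM test is consistent once the jump is multiplied by $1+\epsilon$. The obstruction is a strictly stationary panel of uncorrelated Gaussian white noises that imitates a change-point. Over all directions of the jump $\boldsymbol\delta$, the optimal detection rate for $T\|\boldsymbol\delta\|_2^2$ is $n/\log n$ when $k=1$, and $\sqrt n+nT^{-1}\log T$ for every fixed $k\ge4$. We also show that double CUSUM tests with a positive exponent can have size tending to one when calibrated on the Gaussian process with the true autocovariances.

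## 1 Introduction

A change that is shared by many series may be visible in a panel although it is invisible in each series. This is the reason for aggregating CUSUM statistics across the panel. We work with the model
$$
x_{j,t}=f_{j,t}+\varepsilon_{j,t},\qquad t=1,\dots,T;\quad j=1,\dots,n,
$$
in which the mean vector is either constant or jumps by $\boldsymbol\delta\in\mathbb R^n$ after a time $\eta$. If the noise is known to be i.i.d. standard Gaussian and $\eta$ is away from the ends, a change in any direction is detectable once $T\|\boldsymbol\delta\|_2^2\gg\sqrt n$.

Cho (2016) established the consistency of the double CUSUM (DC) test under a far weaker assumption. Each row of the noise is stationary and mixing, and nothing is assumed about the joint law of the rows. For a change spread evenly over the panel, her sufficient condition reads $T\|\boldsymbol\delta\|_2^2\gg n\log^2T$.

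If all rows carry the same noise, a condition of order $n$ is clearly needed. One would still hope for a test that is valid under Cho's assumption, learns the dependence from the data, and comes close to $\sqrt n$ when the rows happen to be independent. Her bootstrap for the test criterion is a procedure of this kind, and she leaves its validity open.

We show that no such test exists. Even on independent Gaussian panels, her condition for an evenly spread change can be improved by a factor of order $\log^3T$ and no more. We then determine how much is recovered by assuming that any four rows, or any larger fixed number of rows, mix jointly.

### 1.1 Literature review

Horváth and Hušková (2012) and Enikeeva and Harchaoui (2019) aggregate squared CUSUMs of independent series, while Jirak (2015) takes the maximum and allows cross-sectional dependence. Aston and Kirch (2018) compare tests by the rate at which $\|\boldsymbol\delta\|_2$ may vanish, which they call high-dimensional efficiency.

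Optimal detection in independent Gaussian panels is studied by Chan and Walther (2015) and Liu, Gao and Samworth (2021). The latter authors also obtain minimax rates for dependent Gaussian noise, and adapt to an unknown cross-sectional covariance when $n=O(T)$, under a spectral condition. Wang et al. (2022) and Wu (2026) calibrate Euclidean statistics for dependent data, under conditions that also restrict the joint temporal behaviour of the coordinates. To our knowledge, the power lost *at an independent panel* by requiring validity under marginal mixing has not been determined.

The closest work to our case $k=1$ is on combining arbitrarily dependent p-values. Vovk, Wang and Wang (2022, Theorem 3.1) show that no valid symmetric combination is smaller than the Simes function. Their proof mixes a randomly permuted target with a component that repairs the marginals, and Lemma 6.1 below uses the same idea. In our problem the test sees $T$ observations of every series, from which it may try to learn the dependence, and we require the least favourable panel to be stationary. The detection curve of the maximum test is classical (Donoho and Jin, 2004). Li and Fithian (2020) prove optimality of that test under independence, for signals drawn from distributions with Gaussian or heavier tails.

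Our construction for general $k$ matches moments, as in the study of $k$-wise independent distributions (Benjamini, Gurel-Gurevich and Peled, 2012). Bradley and Pruss (2009) give stationary counterexamples with limited independence across time; here the limitation is across rows. For the upper bounds, we borrow blocking with self-normalised moderate deviations from Chen et al. (2016), and the form of the U-statistic from Chen and Qin (2010).

### 1.2 Outline of the paper

Section 2 defines the testing problem and two test statistics. Section 3 gives the lower bounds and the upper bounds. Section 4 concerns the choice of the test criterion for DC statistics. Section 5 concludes, and Section 6 contains the proofs.

## 2 Marginal mixing and test statistics

Fix $C_\varepsilon\ge2$, $C_\alpha>0$, $\mu\in(0,1)$, $0<\sigma_*<1<\sigma^*$ and $\tau\in(0,1/2)$. For a set $J$ of rows, let
$$
\alpha_J(h)=\sup|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|,
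$$
where the supremum is over $t\in\mathbb Z$, $A\in\sigma(\varepsilon_{j,s}:j\in J,\,s\le t)$ and $B\in\sigma(\varepsilon_{j,s}:j\in J,\,s\ge t+h)$. We use the following conditions.

* **(A1)$_k$** Each row of the noise is strictly stationary with mean zero, and
  * (i) $\mathbb E\varepsilon_{j,t}^r\le C_\varepsilon^{r-2}r!\,\mathbb E\varepsilon_{j,t}^2$ for $r=3,4,\dots$;
  * (ii) $\alpha_J(h)\le C_\alpha\mu^h$ for all $h\ge1$ and all $J$ with $|J|\le k$;
  * (iii) the long-run variance of each row lies in $[\sigma_*^2,\sigma^{*2}]$.
* **(A2)** $n\asymp T^\omega$ for a fixed $\omega>0$.

Condition (A1)$_1$ is Cho's (A1). We assume (A2) throughout, and limits are taken as $T\to\infty$.

A test is a measurable function $\psi$ of the data with values in $[0,1]$. Its size $\mathsf I_k(\psi)$ is the supremum of $\mathbb E\psi$ over constant means and noise satisfying (A1)$_k$.

For $\Delta\subset\mathbb R^n$, let $\mathsf{II}(\psi,\Delta)$ be the supremum of $\mathbb E(1-\psi)$ under **i.i.d. $\mathcal N(0,1)$ noise**. It is taken over all initial means, all $\boldsymbol\delta\in\Delta$ and all $\eta\in[\tau T,(1-\tau)T]$. Put
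$$
\mathcal R_k(\Delta)=\inf_\psi\{\mathsf I_k(\psi)+\mathsf{II}(\psi,\Delta)\}.
$$
Tests are consistent if both errors tend to zero. Our lower bounds remain true if power is demanded under all of (A1)$_k$, as it is in Cho (2016). Our upper bounds assert power only under i.i.d. Gaussian noise.

We consider two kinds of sets. The first is $[\boldsymbol\delta]$, the set of vectors obtained from $\boldsymbol\delta$ by permutations and sign changes. The second is $\Delta(r)=\{\boldsymbol\delta:T\|\boldsymbol\delta\|_2^2\ge r\}$ for $r>0$.

Let $Z,Z_1,Z_2,\dots$ be independent $\mathcal N(0,1)$ variables, and define $z_x\ge0$ by $\mathbb P(|Z|>z_x)=1/x$ for $x\ge1$. The CUSUM operator is
$$
\mathcal C_b(\{y_i\}_{i=1}^K)=\sqrt{\frac{b(K-b)}K}\Big(\frac1b\sum_{i\le b}y_i-\frac1{K-b}\sum_{i>b}y_i\Big).
$$

**The maximum test.** Let $p=\lfloor T^{1/2}\rfloor$, $g=\lfloor T^{1/4}\rfloor$ and $K=\lfloor T/(p+g)\rfloor$. Define
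$$
Y_{j,i}=\frac1{\sqrt p}\sum_{t=1}^px_{j,(i-1)(p+g)+t},\qquad
\widehat\sigma_j^2=\frac1{2K-2}\sum_{i=1}^{K-1}(Y_{j,i+1}-Y_{j,i})^2 .
$$
For an integer $G\ge2$, the test $\psi^{\max}_G$ rejects if
$$
|\mathcal C_b(\{Y_{j,i}\}_{i=1}^K)|>z_{G^2n}\,\widehat\sigma_j
$$
for some row $j$ and some $b\in\{\lfloor iK/G\rfloor:1\le i<G\}$.

**The quadratic test.** Let $\ell=\lceil5\log T/\log(1/\mu)\rceil$ and $N=\lfloor\tau T/(2\ell)\rfloor$. For $s=1,\dots,N$, put
$$
y_{j,s}=\sin\Big(\frac1{\sqrt\ell}\sum_{t=2(s-1)\ell+1}^{(2s-1)\ell}(x_{j,T+1-t}-x_{j,t})\Big),
$$
and define
$$
\Gamma_{st}=\frac1n\sum_{j=1}^ny_{j,s}y_{j,t},\qquad S=\sum_{s<t}\Gamma_{st},\qquad V=\sum_{s<t}\Gamma_{st}^2 .
$$
For $A\ge1$ and $\kappa\in\{1,N\}$, the test $\psi^{\rm quad}_{A,\kappa}$ rejects if $S>A\sqrt{\kappa+V}$.

## 3 Limits of aggregation

### 3.1 Mixing of single rows

Call an $n$-variate process a *white panel* if it is strictly stationary, each row is an i.i.d. $\mathcal N(0,1)$ sequence, and distinct rows are uncorrelated at all lags. A white panel satisfies (A1)$_1$ and has the autocovariances of an i.i.d. standard Gaussian array.

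Write
$$
\boldsymbol\nu=\sqrt{\tau(1-\tau)T}\,\boldsymbol\delta,\qquad M(\boldsymbol\nu)=\mathbb P\Big(\max_{j\le n}|Z_j+\nu_j|\le z_n\Big).
$$

**Theorem 3.1.** *Let $\epsilon\in(0,1)$ and $c=\min(\epsilon\tau,1-2\tau)/2$. For $T\ge T_0(\epsilon,\tau)$, $n\ge2$ and every $\boldsymbol\delta\in\mathbb R^n$, there is a white panel $\mathbb W$ such that every test satisfies*
$$
\frac2c\,\mathbb E_{\mathbb W}\psi+\mathsf{II}(\psi,[\boldsymbol\delta])\ \ge\ M\big((1+\epsilon)\boldsymbol\nu\big).
$$

**Theorem 3.2.** *For fixed $G$, $\limsup\mathsf I_1(\psi_G^{\max})\le1/G$. Let $\epsilon\in(0,1)$ and fix $G\ge G_0(\epsilon,\tau)$. Then $\mathsf{II}(\psi_G^{\max},[\boldsymbol\delta])\to0$ for every sequence of jumps with $M((1-\epsilon)\boldsymbol\nu)\to0$.*

The two theorems give the following comparison for any sequence of jumps and any $\epsilon>0$. If some test is consistent against $[\boldsymbol\delta]$ under (A1)$_1$, then the maximum test, with $G\to\infty$ slowly enough, is consistent against $[(1+\epsilon)\boldsymbol\delta]$. This holds for sparse and dense jumps alike. The competing test may know the marginal law of every row and may use any resampling scheme.

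**Corollary 3.1.** *Let $\boldsymbol\delta$ have $m$ non-zero entries, all of modulus $d$, where $1\le m=o(n)$. Set*
$$
\rho_T=\frac{d\sqrt{\tau(1-\tau)T}}{z_n-z_m}.
$$
*Then $\mathcal R_1([\boldsymbol\delta])\to0$ if $\liminf\rho_T>1$, and $\liminf\mathcal R_1([\boldsymbol\delta])>0$ if $\limsup\rho_T<1$.*

**Remark 3.1 (Comparison with the DC test).** Cho's condition (A5), for the DC statistic with exponent $\varphi\in[0,1]$, is here $d\sqrt T\gg(n/m)^\varphi\log T$. For $m\asymp n^a$ with $0<a<1$, the boundary in Corollary 3.1 is asymptotic to $(1-\sqrt a)\sqrt{2\log n}$. Thus $d\sqrt T$ must diverge even when $n^{0.99}$ rows change. If the rows were known to be independent, $d\sqrt T\gg n^{-0.245}$ would suffice in that case.

### 3.2 Mixing of groups of rows

The next theorem applies to every $k$, including $k$ that grows with $T$.

**Theorem 3.3.** *Let $1\le k=k_T\le n$. If $\mathcal R_k(\Delta(r_T))\to0$, then*
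$$
r_T\Big/\Big(\sqrt n+\frac{n\log T}{k^2T}\Big)\to\infty .
$$
*This remains true when the null hypothesis is restricted to jointly strictly stationary panels.*

**Theorem 3.4.**

*(a) $\mathcal R_1(\Delta(r_T))\to0$ if and only if $r_T/(n/\log n)\to\infty$.*

*(b) For fixed $k\ge4$, $\mathcal R_k(\Delta(r_T))\to0$ if and only if $r_T/(\sqrt n+nT^{-1}\log T)\to\infty$.*

*(c) For $k\in\{2,3\}$, $\mathcal R_k(\Delta(r_T))\to0$ if $r_T/(\sqrt n+n\sqrt{T^{-1}\log T})\to\infty$.*

**Table 1.** Optimal high-dimensional efficiency at independent Gaussian panels.

| Size controlled when | Rate that $T\lVert\boldsymbol\delta\rVert_2^2$ must exceed |
|---|---|
| each row mixes | $n/\log n$ |
| any $k$ rows mix, $k=2,3$ | between $\sqrt n+nT^{-1}\log T$ and $\sqrt n+n\sqrt{T^{-1}\log T}$ |
| any $k$ rows mix, fixed $k\ge4$ | $\sqrt n+nT^{-1}\log T$ |
| the noise is i.i.d. $\mathcal N(0,1)$ (classical) | $\sqrt n$ |

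**Remark 3.2 (How many series can be pooled).** Pooling $n'$ independent series detects a common jump size $d$ when $Td^2\gg n'^{-1/2}$. In this sense, mixing of single rows allows only about $\log^2n$ series to be pooled. Mixing of any fixed number $k\ge4$ of rows allows about $\min\{n,(T/\log T)^2\}$. If $\omega>2$, Theorem 3.3 shows that the rate $\sqrt n$ requires $k$ to be at least of order $T^{(\omega-2)/4}\sqrt{\log T}$.

**Remark 3.3 (Known direction).** The second term in Theorem 3.3 is proved with the single jump vector $\boldsymbol\delta=(d,\dots,d)^\top$. It therefore also constrains tests that are told this direction, such as those based on the oracle projection of Aston and Kirch (2018).

## 4 Choice of test criterion

Cho (2016, Section 7) suggests justifying her bootstrap by showing that it reproduces the second-order structure of the noise. Under (A1)$_1$ this is not enough.

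For $\mathbf x\in\mathbb R^n$ with ordered moduli $|x|_{(1)}\ge\dots\ge|x|_{(n)}$, her DC operator is
$$
\mathcal D_m^\varphi(\mathbf x)=\Big\{\frac{m(2n-m)}{2n}\Big\}^\varphi\Big(\frac1m\sum_{j\le m}|x|_{(j)}-\frac1{2n-m}\sum_{j>m}|x|_{(j)}\Big).
$$
Let $\mathcal X_b=(\mathcal C_b(\{x_{j,t}\}_{t=1}^T))_{j\le n}$, which uses the correct scaling for a white panel, and let $\mathcal T^\varphi=\max_{b,m}\mathcal D_m^\varphi(\mathcal X_b)$. Her combined statistic $\widetilde{\mathcal T}$ has $(\log n)\mathcal D^0_m+\mathcal D_m^{1/2}$ in place of $\mathcal D^\varphi_m$.

Let $\mathbb A_v$ be the following law of the data. The noise is i.i.d. $\mathcal N(0,1)$, the location $\eta$ is uniform on $\{1,\dots,T\}$, and the mean vectors up to and after $\eta$ are two $\mathcal N(\mathbf 0,vT^{-1}I_n)$ vectors. All of these are independent.

**Theorem 4.1.**

*(a) If $v=v_T>0$ and $v\log n\to0$, there are white panels whose laws on $\{1,\dots,T\}$ are at total variation distance $o(1)$ from $\mathbb A_v$.*

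*(b) Take these panels with $v=\log^{-2}n$, and fix $a\in(0,1)$. Consider $\mathcal T^\varphi$ with fixed $\varphi\in(0,1]$, or $\widetilde{\mathcal T}$. With probability tending to one, the statistic exceeds its $(1-a)$-quantile under the centred Gaussian process with the same autocovariances.*

We do not analyse Cho's bootstrap algorithm itself. Part (a) does apply to it, as to any other calibration: a test whose power under $\mathbb A_v$ tends to one has size tending to one under (A1)$_1$.

## 5 Conclusions

When only single rows are assumed to mix, no valid test improves on the detection boundary of the maximum CUSUM at independent Gaussian panels. Joint mixing of four rows restores much of the gain from aggregation, and no larger fixed number improves the rate further. Two questions are not settled here.

* For $k=2,3$, our bounds match only when $n=O(T/\log T)$.
* For growing $k$, we do not know whether the factor $k^{-2}$ in Theorem 3.3 is sharp.

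## 6 Proofs

### 6.1 Preliminary results

The letters $C,c',c_\epsilon$ denote positive constants that do not depend on $n$, $T$ or the law of the noise.

The function $H(z)=-\log\mathbb P(|Z|>z)$ satisfies $H(z_x)=\log x$ and, by the usual bounds on Mills' ratio,
$$
z\le H'(z)\le z+1\qquad(z\ge0). \tag{1}
$$
The quantity $M(\boldsymbol\nu)$ is non-increasing in each $|\nu_j|$.

We use the following published results.

* **(F1)** For a centred, strictly stationary, geometrically strong mixing sequence with all moments finite, the autocovariances decay geometrically and $\mathbb E|\sum_{t\le p}\varepsilon_t|^r\le C_rp^{r/2}$ for $r\ge2$. The constants depend only on the moment and mixing bounds (Rio, 2017, Chapters 1–2).
* **(F2)** Let $X$ be real and square integrable, with strong mixing coefficient $\alpha$ relative to a $\sigma$-field $\mathcal A$. From $X$, $\mathcal A$ and an independent uniform variable, one can construct a copy $X^*$ of $X$ that is independent of $\mathcal A$ and satisfies $\mathbb E|X-X^*|\le C\sqrt{\alpha\,\mathbb EX^2}$ (Rio, 2017, Chapter 5).
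* **(F3)** For independent centred $X_i$ with $0<\mathbb E|X_i|^3<\infty$, put $D=(\sum\mathbb EX_i^2)^{1/2}/(\sum\mathbb E|X_i|^3)^{1/3}$. For $0\le x\le D$,
$$
\mathbb P\Big(\sum X_i\ge x\big(\textstyle\sum X_i^2\big)^{1/2}\Big)=\mathbb P(Z\ge x)\{1+O((1+x)^3D^{-3})\},
$$
with an absolute constant (Jing, Shao and Wang, 2003, Theorem 2.3).
* **(F4)** Let $\xi_1,\dots,\xi_q$ be complex variables of modulus at most one, determined by successive time intervals of a process. If the intervals are separated by at least $h$, then $|\mathbb E\prod\xi_i-\prod\mathbb E\xi_i|\le16q\,\alpha(h)$ (Volkonskii and Rozanov, 1959).
* **(F5)** For each integer $D\ge1$ there are points $u_1,\dots,u_{2D}$ and real coefficients with $\sum|c_i|=D$ such that $F'(u)=\sum_ic_iF(u+u_i)$ for all trigonometric polynomials $F$ of degree at most $D$. This is M. Riesz's interpolation formula (Zygmund, 2002, Chapter X).

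Condition (i) with $r=4$ and Jensen's inequality give $\mathbb E\varepsilon_{j,t}^2\le24C_\varepsilon^2$. Hence each moment is uniformly bounded under (A1)$_1$, and (F1) applies uniformly.

**Lemma 6.1.** *Let $X_1,\dots,X_n$ be independent. Suppose that $X_j$ has a positive density $g_j$ with respect to $\mathcal N(0,1)$ which is even and non-decreasing on $[0,\infty)$. Let $P$ be the law of this vector after a uniformly random permutation. For $z>0$, put $E=[-z,z]^n$ and $a=n\mathbb P(|Z|>z)$. Then there is a law $Q$ with $\mathcal N(0,1)$ marginals, invariant under sign changes of coordinates, such that*
$$
Q\ \ge\ \frac a{P(E^c)}\,P(\,\cdot\,\cap E).
$$

*Proof.* By monotonicity, $q_j=\mathbb P(|X_j|>z)\ge g_j(z)a/n$. Under $P(\cdot\mid E)$, each coordinate has a density $\bar g$ with respect to $\mathcal N(0,1)$. It vanishes outside $[-z,z]$, and inside that interval
$$
\bar g=\frac1n\sum_j\frac{g_j}{1-q_j}\le\frac1a\sum_j\frac{q_j}{1-q_j}\le\frac1a\Big(\prod_j\frac1{1-q_j}-1\Big)=\frac{P(E^c)}{aP(E)}=:\frac1w .
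$$
Since $\bar g$ integrates to one, $w<1$. Let $R$ be the law with density $(1-w\bar g)/(1-w)$, and take $Q=wP(\cdot\mid E)+(1-w)R^{\otimes n}$. $\square$

**Lemma 6.2.** *Let $Q$ be as in Lemma 6.1 and let $\mathbf e\in\mathbb R^L$ be a unit vector. Call the $n\times L$ matrix*
$$
\mathbf Z(I-\mathbf e\mathbf e^\top)+\mathbf X\mathbf e^\top \tag{2}
$$
*a segment, where $\mathbf X\sim Q$ and $\mathbf Z$ is an independent matrix of i.i.d. $\mathcal N(0,1)$ entries. Concatenate a two-sided sequence of independent segments, and shift time by an independent offset that is uniform on $\{0,\dots,L-1\}$. The result is a white panel.*

*Proof.* Each row of (2) is $\mathcal N(\mathbf 0,I_L)$. Hence each row of the process is an i.i.d. $\mathcal N(0,1)$ sequence, whatever the offset. The uniform offset gives strict stationarity. The law is invariant under a change of sign of any one row, so distinct rows are uncorrelated at all lags. $\square$

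If $\mathbf X$ is instead drawn from $\mathcal N(\boldsymbol\theta,I_n)$, then (2) is distributed as $\boldsymbol\theta\mathbf e^\top$ plus i.i.d. $\mathcal N(0,1)$ noise. We use this in Sections 6.2 and 6.5.

### 6.2 Proofs of Theorems 3.1–3.2 and Corollary 3.1

**Proof of Theorem 3.1.** Put $J=\lfloor cT\rfloor$, $L=T+J$, $\eta^*=\lceil\tau T\rceil+J$ and $s^2=\eta^*(L-\eta^*)/L$. For large $T$,
$$
s^2\le(1+\epsilon)\tau(1-\tau)T\qquad\text{and}\qquad\eta^*\le(1-\tau)T .
$$
Define $\mathbf e$ by $se_t=\mathbb I(t>\eta^*)-(L-\eta^*)/L$. Then $\mathbf e$ is a unit vector, and $s\mathbf e$ has a single jump of size one.

Apply Lemma 6.1 with $z=z_n$, so that $a=1$, to $X_j=Z_j\pm s\delta_j$ with independent fair signs. The densities are $g_j(x)=e^{-s^2\delta_j^2/2}\cosh(s\delta_jx)$. We obtain
$$
Q\ge P(\cdot\cap E),\qquad P(E)=M(s\boldsymbol\delta)\ge M((1+\epsilon)\boldsymbol\nu).
$$
Let $\mathbb W$ be the panel of Lemma 6.2.

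With probability $(J+1)/L\ge c/2$, the offset $o$ is at most $J$. The data are then columns $o+1,\dots,o+T$ of one segment. If $\mathbf X$ had law $P$, these columns would follow a mixture of alternatives with i.i.d. Gaussian noise, jump in $[\boldsymbol\delta]$, and change-point $\eta^*-o\in[\tau T,(1-\tau)T]$. For each such $o$,
$$
\mathbb E_{\mathbb W}(\psi\mid o)\ge\mathbb E_P\{\psi\,\mathbb I(\mathbf X\in E)\}\ge P(E)-\mathsf{II}(\psi,[\boldsymbol\delta]).
$$
Averaging over $o$ proves the theorem. $\square$

**Proof of Theorem 3.2.** Write $z=z_{G^2n}=O(\sqrt{\log T})$.

*Size.* The test is invariant to the constant means, so take them to be zero. Fix a row $j$ and a grid point $b$. By (F1), each moment of $Y_{j,i}$ is bounded, and the common variance $s_j^2$ is at least $\sigma_*^2/2$ for large $T$.

Apply (F2) successively, with $\mathcal A$ generated by the earlier block sums and the earlier uniform variables. This gives i.i.d. copies $Y^*_1,\dots,Y_K^*$ of $Y_{j,1}$ with
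$$
\mathbb P\Big(\max_i|Y_{j,i}-Y_i^*|>T^{-1}\Big)\le CT^2\mu^{g/2}=o(1/n).
$$
The CUSUM at $b$ is $\sum w_iY_{j,i}$, where $\sum w_i^2=1$ and $|w_i|\asymp K^{-1/2}$. Outside the event above, replacing $Y_{j,i}$ by $Y_i^*$ changes the CUSUM and $\widehat\sigma_j$ by $O(T^{-1/2})$.

Both $\sum w_i^2Y_i^{*2}$ and the starred version of $\widehat\sigma_j^2$ have mean $s_j^2$. By Rosenthal's inequality with a sufficiently high moment, both lie within $K^{-1/4}$ of $s_j^2$ with probability $1-o(1/n)$. For the second quantity, the odd and even terms are treated separately.

Apart from an event of probability $o(1/n)$, rejection at $(j,b)$ therefore implies
$$
\Big|\sum w_iY_i^*\Big|\ge z(1-CK^{-1/4})\Big(\sum w_i^2Y_i^{*2}\Big)^{1/2}.
$$
By (F3), with $D\asymp K^{1/6}$, and by (1), this has probability $(1+o(1))/(G^2n)$. A union bound over fewer than $Gn$ pairs $(j,b)$ gives the claim.

*Power.* Under the alternative,
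$$
Y_{j,i}=\sqrt p\,(f_{j,1}+\delta_jh_i)+Z_{j,i}
$$
with i.i.d. standard Gaussian $Z_{j,i}$. The sequence $h_i$ rises from $0$ to $1$ at $i=K\eta/T+O(1)$, with at most one intermediate value.

Let $b$ be the grid point nearest to $K\eta/T$. The CUSUMs at $b$ are independent $\mathcal N(\nu_j',1)$ variables. With $x=b/K$ and $y=\eta/T$,
$$
|\nu_j'|=|\delta_j|\sqrt T\,\Big\{\frac{\min(x,y)\,(1-\max(x,y))}{\sqrt{x(1-x)}}+o(1)\Big\}.
$$
By continuity, $|\nu_j'|\ge(1-\epsilon)|\nu_j|$ for $G\ge G_0$ and large $T$. Thus $M(\boldsymbol\nu')\to0$.

The triangle inequality gives $\widehat\sigma_j\le1+K^{-1/4}+C|\nu_j'|/K$ for all $j$, with probability tending to one. On this event, acceptance implies
$$
|Z_j+\nu_j'|\le z\,(1+K^{-1/4}+C|\nu'_j|/K)\quad\text{for all }j. \tag{3}
$$
By passing to subsequences, it suffices to treat two cases.

If $\max_j|\nu_j'|-z_n\to\infty$, the maximising row violates (3) with probability tending to one.

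Suppose instead that $\max_j|\nu_j'|\le z_n+O(1)$. By (1), the right side of (3) is then at most $z'=z_{2G^2n}$ for large $T$. The numbers $q_j=\mathbb P(|Z+\nu_j'|>z_n)$ are bounded away from one, so $\prod(1-q_j)\to0$ forces $\sum q_j\to\infty$. The likelihood ratio of $|Z+\nu_j'|$ to $|Z|$ is non-decreasing, so
$$
\mathbb P(|Z+\nu_j'|>z')\ge q_j\,\frac{\mathbb P(|Z|>z')}{\mathbb P(|Z|>z_n)}=\frac{q_j}{2G^2}.
$$
Hence (3) has probability at most $\exp\{-\sum q_j/(2G^2)\}\to0$. $\square$

**Proof of Corollary 3.1.** Put $\nu_*=z_n-z_m$ and $q(x)=\mathbb P(|Z+x|>z_n)$. If $m$ entries have modulus $x$ and the others vanish, then
$$
M=(1-q(x))^m(1-1/n)^{n-m}.
$$
We have $q(\nu_*)\le\mathbb P(|Z|>z_m)=1/m$ and $q(\nu_*)\le1/2+1/n$. So $M$ is bounded away from zero at $x=\nu_*$, and Theorem 3.1 gives the negative assertion.

For the positive assertion, by Theorem 3.2 it suffices to show that $M\to0$ at $x=(1+\epsilon)\nu_*$ for each $\epsilon>0$. We again pass to subsequences.

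If $z_m\le\epsilon\nu_*/2$, then $x-z_n=\epsilon\nu_*-z_m\ge\epsilon\nu_*/2\to\infty$, so $q(x)\to1$.

Otherwise $z_m\ge c_\epsilon z_n$, and (1) gives
$$
\log\{2mq(x)\}\ge H(z_m)-H(z_m-\epsilon\nu_*/2)\ge\epsilon\nu_*z_m/4 .
$$
This diverges because $\nu_*(z_n+1)\ge\log(n/m)\to\infty$. $\square$

### 6.3 Proof of Theorem 3.3

Define $d>0$ by $nTd^2=r_T$. It suffices to bound the risk away from zero along any subsequence on which either $r_T=O(\sqrt n)$ or
$$
kd=O(\sqrt{\log T}/T). \tag{4}
$$

The first case is classical (Ingster and Suslina, 2003). Take i.i.d. Gaussian noise, zero initial means, $\eta=\lfloor T/2\rfloor$ and $\delta_j=\pm d$ with independent fair signs. The likelihood ratio $\Lambda$ of this mixture to the zero-mean null satisfies
$$
\mathbb E\Lambda^2=\cosh^n\{(T-\eta)d^2\}\le e^{r_T^2/(2n)}.
$$
By the Paley–Zygmund inequality, the risk is at least $\mathbb E\min(1,\Lambda)\ge1/(8\mathbb E\Lambda^2)$.

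Now assume (4). We build a jointly mixing panel with rare common disturbances. We then alter it without changing the law of any $k$ rows. Let
$$
\ell_0=\Big\lfloor\frac{\log T}{10\log(1/\mu)}\Big\rfloor,\qquad \varrho=2kd\sqrt{\ell_0}=O(T^{-1}\log T).
$$

**Step 1: a circle of laws on one block.** Let $1\le h\le\ell_0$ and $\theta=d\sqrt h$, so that $\theta\le1$ for large $T$. Write $\gamma_h=\mathcal N(\mathbf 0,I_h)$, and let $\xi$ be the sum of the $h$ coordinates divided by $\sqrt h$. The law $\mathcal N(d\mathbf 1,I_h)$ has density $\Lambda_h=e^{\theta\xi-\theta^2/2}$ with respect to $\gamma_h$.

Define $\lambda_h\in(0,\pi/2)$ and $\chi$ by
$$
\cos\lambda_h=\int\sqrt{\Lambda_h}\,d\gamma_h=e^{-\theta^2/8},\qquad\chi=\frac{\sqrt{\Lambda_h}-\cos\lambda_h}{\sin\lambda_h}.
$$
Then $\theta/3\le\sin\lambda_h\le\lambda_h\le\theta$ and $|\chi|\le Ce^{|\xi|}$. Under $\gamma_h$, $\chi$ has mean zero and variance one. Hence
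$$
P_{h,u}=(\cos u+\chi\sin u)^2\,\gamma_h
$$
is a probability measure for every real $u$, and its density is uniformly bounded in $L^2(\gamma_h)$. Moreover $P_{h,0}=\mathcal N(\mathbf 0,I_h)$ and $P_{h,\lambda_h}=\mathcal N(d\mathbf 1,I_h)$.

At each point, the density of $P_{h,u}^{\otimes k}$ is a trigonometric polynomial in $u$ of degree at most $2k$. Integrating (F5) over $[0,\lambda_h]$ gives a signed measure $\varsigma_h$ of total mass one such that
$$
P_{h,\lambda_h}^{\otimes k}=\int P_{h,u}^{\otimes k}\,\varsigma_h(du). \tag{5}
$$
This measure is a unit point mass at zero plus an absolutely continuous part of total variation at most $2k\lambda_h\le\varrho$.

Let $W_h\le1+\varrho$ be the total variation of $\varsigma_h$, and put $\pi_h=|\varsigma_h|/W_h$. This is a probability measure with $\pi_h(\{0\})=1/W_h$.

**Step 2: a stationary partition.** We use the window-minimum rule of Schleimer, Wilkerson and Aiken (2003). Let $U_t$, $t\in\mathbb Z$, be i.i.d. uniform variables. Call $t$ a *cut* if $U_t$ is the smallest value in some window of $\ell_0$ consecutive times containing $t$. Consecutive cuts $t<t'$ define a *block* $(t,t']$.

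Every window contains a cut, so blocks have length at most $\ell_0$. A cut must be the minimiser among the $\lceil\ell_0/2\rceil$ times starting at it, or among those ending at it. Hence
$$
\mathbb P(t\text{ is a cut})\le4/\ell_0. \tag{6}
$$

**Step 3: the base panel.** Given the partition, draw independent states $u_I\sim\pi_{|I|}$ for the blocks $I$. Given the states, draw the rows on each block $I$ from $P_{|I|,u_I}$, independently over rows and blocks. This panel is strictly stationary. We check that, after subtracting its constant mean, it satisfies (A1)$_n$ for large $T$.

Realise the panel by starting from an i.i.d. Gaussian array $Z_{j,t}$ and redrawing the blocks with $u_I\ne0$. Attach the randomness for each block to its first time point. Column $t$ is then a function of $(\zeta_s)_{|s-t|\le2\ell_0}$, for an i.i.d. sequence $\zeta_s$ that includes $U_s$ and the $s$th Gaussian column. It differs from the Gaussian column with probability at most $\varrho$.

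*Mixing.* The mixing coefficients of the whole panel vanish at lags above $4\ell_0$. For smaller lags, fix $t$ and replace the columns in $(t-2\ell_0,t+2\ell_0]$ by the Gaussian ones. This changes the panel with probability at most $4\ell_0\varrho$. Afterwards, the columns up to $t$ depend only on $(\zeta_s)_{s\le t}$, and the later columns only on $(\zeta_s)_{s>t}$. Every mixing coefficient is therefore at most
$$
12\ell_0\varrho\le C_\alpha T^{-2/5}\le C_\alpha\mu^{4\ell_0},
$$
which proves (ii).

*Moments.* The $L^2$ bound on the densities, the Cauchy–Schwarz inequality and $(\mathbb EZ^{2r})^{1/2}\le r!$ give $\mathbb E|x_{j,t}|^r\le(1+C\varrho)r!$. The mean is $O(\varrho)$ and the variance is $1+O(\varrho)$. By Minkowski's inequality, the centred variable has $r$th absolute moment at most $(1+o(1))^rr!$, uniformly in $r$. Since $C_\varepsilon\ge2$, this gives (i).

*Long-run variance.* We have $\mathbb E(x_{j,t}-Z_{j,t})^2=O(\varrho)$, and autocovariances vanish beyond lag $4\ell_0$. The long-run variance is thus $1+O(\ell_0\sqrt\varrho)\to1$, which gives (iii).

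**Step 4: planting a change.** Let $\Theta$ be uniform on $\{0,\dots,2T-1\}$ and independent of the partition. For $i\in\mathbb Z$, let $\mathcal J_i$ be the group of blocks whose first point lies in $(\Theta+2iT,\Theta+(2i+1)T]$.

For a group $\mathcal J$, let $\pi_{\mathcal J}$, $\varsigma_{\mathcal J}$ and $W_{\mathcal J}$ be the products of $\pi_{|I|}$, $\varsigma_{|I|}$ and $W_{|I|}$ over $I\in\mathcal J$. Let $\iota_{\mathcal J}$ be the point mass at $(\lambda_{|I|})_{I\in\mathcal J}$. Independently for each group, replace the law $\pi_{\mathcal J}$ of its states by
$$
\pi_{\mathcal J}+W_{\mathcal J}^{-1}(\iota_{\mathcal J}-\varsigma_{\mathcal J}). \tag{7}
$$
Since $|\varsigma_{\mathcal J}|=W_{\mathcal J}\pi_{\mathcal J}$ and $\varsigma_{\mathcal J}$ has mass one, (7) is a probability measure, and it dominates $W_{\mathcal J}^{-1}\iota_{\mathcal J}$.

By (5), the measures $\iota_{\mathcal J}$ and $\varsigma_{\mathcal J}$ give the same integral of $\bigotimes_{I\in\mathcal J}P_{|I|,u_I}^{\otimes k}$. Hence any $k$ rows of the altered panel have exactly the law that they have in the base panel, on all of $\mathbb Z$. The altered panel therefore has a constant mean and satisfies (A1)$_k$. It is strictly stationary because $\Theta$ is uniform.

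**Step 5: the probability of seeing the change.** With probability at least $(1-2\tau)/3$, we have $\Theta\in[\tau T,(1-\tau)T-\ell_0]$. Let $\eta$ be the first cut at or after $\Theta$, so that $\eta\in[\tau T,(1-\tau)T]$.

The blocks meeting $(\eta,T]$ belong to $\mathcal J_0$. The blocks meeting $[1,\eta]$ start in $(\Theta-T,\Theta]$ and belong to no group. Consider the event that the latter blocks all have state zero and that every $I\in\mathcal J_0$ has state $\lambda_{|I|}$. Conditionally on this event, the data are exactly an i.i.d. Gaussian panel whose mean jumps from $\mathbf 0$ to $d\mathbf 1$ at $\eta$.

Given $\Theta$ and the partition, the event has probability at least $e^{-\varrho N_0}$, where $N_0$ counts the blocks starting in $(\Theta-T,\Theta+T]$. By (6), $\mathbb E(N_0\mid\Theta)\le8T/\ell_0$. Jensen's inequality now gives, for every test,
$$
\mathsf I_k(\psi)\ \ge\ \frac{1-2\tau}3\exp\Big(-\frac{16kdT}{\sqrt{\ell_0}}\Big)\big\{1-\mathsf{II}(\psi,\{d\mathbf 1\})\big\}.
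$$
Under (4) the exponent is bounded, so the risk is bounded away from zero. $\square$

### 6.4 Proof of Theorem 3.4

**Part (a).** Let $q(x)=\mathbb P(|Z+x|>z_n)$ as before. Suppose that $r_T=O(n/\log n)$ along a subsequence, and take $\boldsymbol\delta=d\mathbf 1$ with $nTd^2=r_T$. Then $\nu_1=O(1/z_n)$, and (1) gives
$$
q(2\nu_1)\le n^{-1}e^{2\nu_1(z_n+1)}=O(1/n).
$$
Thus $M(2\boldsymbol\nu)$ is bounded away from zero, and so is the risk, by Theorem 3.1.

Conversely, for $0\le x\le z_n$, (1) gives
$$
q(x)\ge\frac{e^{xz_n/2}}{2n}\ge\frac{x^2z_n^2}{16n}.
$$
For large $n$, the final bound also holds on $[z_n,2z_n]$, where $q\ge1/2$. If some entry of $\boldsymbol\nu/2$ exceeds $2z_n$ in modulus, then $M(\boldsymbol\nu/2)\le1/n$. In all cases,
$$
M(\boldsymbol\nu/2)\le\frac1n+\exp\Big(-\frac{z_n^2\|\boldsymbol\nu\|_2^2}{64n}\Big).
$$
If $r_T\log n/n\to\infty$, this tends to zero for every sequence in $\Delta(r_T)$. Theorem 3.2, with $G$ arbitrarily large, completes the proof of (a).

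**Parts (b) and (c).** Necessity in (b) follows from Theorem 3.3. Sufficiency rests on the next lemma.

**Lemma 6.3.** *For large $T$, $\mathsf I_4(\psi_{A,1}^{\rm quad})\le30A^{-2/3}$ and $\mathsf I_2(\psi_{A,N}^{\rm quad})\le5/A$.*

*Proof.* The test uses $2N$ time blocks, separated by at least $\ell$. Let $\mathbb E^*$ refer to the model in which these blocks of the whole panel are independent, each with its original law. In that model the vectors $\mathbf y_s=(y_{j,s})_{j\le n}$ are independent. They are also centred, because by row stationarity each $y_{j,s}$ is the sine of a difference of two i.i.d. variables.

Put
$$
R_s=\mathbb E^*\mathbf y_s\mathbf y_s^\top,\qquad B=\frac1n\sum_s\mathbf y_s\mathbf y_s^\top,\qquad v=\mathbb E^*V=\frac1{n^2}\sum_{s<t}\operatorname{tr}(R_sR_t).
$$
The terms of $S$ are orthogonal, so $\mathbb E^*S^2=v$.

Define $\Upsilon_s=\sum_{t\ne s}\mathbb E^*(\Gamma_{st}^2\mid\mathbf y_s)=n^{-2}\sum_{t\ne s}\mathbf y_s^\top R_t\mathbf y_s$. We have $\|\mathbf y_s\|_2^2\le n$, and the matrices $B$ and $\Gamma$ have the same non-zero eigenvalues. Therefore
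$$
\Upsilon_s\le\|\mathbb E^*B\|_{\rm op}\le\mathbb E^*\|\Gamma\|_{\rm op}\le1+\sqrt{2v},\qquad\sum_s\mathbb E^*\Upsilon_s=2v .
$$
Terms of $V$ with disjoint index pairs are independent, and $\Gamma_{st}^4\le\Gamma_{st}^2$. Hence
$$
\mathbb E^*(V-v)^2\le v+\sum_s\mathbb E^*\Upsilon_s^2\le v+2v(1+\sqrt{2v})\le6(1+v)^{3/2}.
$$
Independence also gives $\mathbb E^*\Xi\le N$ for $\Xi=\|B-\mathbb E^*B\|_F^2$.

We now return to the true law. Consider a product of at most eight variables $y_{j,s}$ taken from at most $k$ rows. Writing the sines as complex exponentials, we obtain a linear combination, of total weight at most one, of products of unimodular functions of at most sixteen blocks. By (F4), its expectations under $\mathbb E$ and $\mathbb E^*$ differ by $O(\mu^\ell)=O(T^{-5})$.

The quantities $S^2$, $\Xi$ and $(V-v)^2$ expand into such products with total weight $O(N^4)$. Each product in the first two involves at most two rows, and each product in the third at most four. For large $T$, it follows that
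$$
\mathbb ES^2\le1+v\quad\text{and}\quad\mathbb E\,\Xi\le2N\qquad\text{under (A1)}_2,
$$
$$
\mathbb E(V-v)^2\le7(1+v)^{3/2}\qquad\text{under (A1)}_4 .
$$

Assume (A1)$_4$. If $1+v\le A^{4/3}$, then $\mathbb P(S>A)\le A^{-2/3}$. Otherwise, Markov's inequality gives
$$
\mathbb P(S>A\sqrt{1+V})\le\mathbb P\Big(1+V\le\frac{1+v}2\Big)+\mathbb P\Big(S^2>\frac{A^2(1+v)}2\Big)\le\frac{28}{A^{2/3}}+\frac2{A^2}.
$$
This proves the first claim.

Assume (A1)$_2$. Since $2v\le\|\mathbb E^*B\|_F^2$ and $\|B\|_F^2=\|\Gamma\|_F^2\le N+2V$, we have $v\le N+2V+\Xi$. With probability at least $1-2/A$, $\Xi\le AN$, and then $1+v\le(A+2)(N+V)$. The size is therefore at most $2/A+(A+2)/A^2\le5/A$. $\square$

Now reject when either $\psi_G^{\max}$ or $\psi^{\rm quad}_{A,\kappa}$ rejects, taking $\kappa=1$ for (b) and $\kappa=N$ for (c). By Theorem 3.2 and Lemma 6.3, the limiting size is arbitrarily small for large fixed $G$ and $A$.

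Jumps with $\sqrt\ell\,\|\boldsymbol\delta\|_\infty>1$ are detected by $\psi_G^{\max}$, by Theorem 3.2. For the remaining jumps in $\Delta(r_T)$, the $y_{j,s}$ are independent with means $\theta_j=e^{-1}\sin(\sqrt\ell\,\delta_j)$. Thus $\vartheta=\|\boldsymbol\theta\|_2^2/n$ satisfies $N\vartheta\ge c'r_T/n$. Direct calculation gives
$$
\mathbb ES=\binom N2\vartheta,\qquad\operatorname{var}S\le\frac{N^2+N^3\vartheta}n,\qquad\mathbb EV\le N^2\Big(\vartheta^2+\frac1n\Big).
$$
Consequently,
$$
\frac{\operatorname{var}S+\mathbb EV+\kappa}{(\mathbb ES)^2}\le C\Big(\frac n{r_T^2}+\frac1{r_T}+\frac1{N^2}+\frac{\kappa n^2}{N^2r_T^2}\Big).
$$
Since $N\asymp T/\log T$, this tends to zero under the stated conditions. The power then tends to one uniformly, by the inequalities of Chebyshev and Markov. $\square$

### 6.5 Proof of Theorem 4.1

**Part (a).** Apply Lemma 6.1 with $X_j\sim\mathcal N(0,1+v)$ and $z=z_{n^2}$, so that the constant $a$ of that lemma equals $1/n$. By (1),
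$$
P(E^c)\le n\,\mathbb P\big(|Z|>z/\sqrt{1+v}\big)\le n^{-1}e^{vz(z+1)/2}=(1+o(1))/n .
$$
Hence $Q\ge(1-o(1))P(\cdot\cap E)$, and the total variation distance between $Q$ and $P$ tends to zero.

Apply Lemma 6.2 with $L=T$ and $\mathbf e=T^{-1/2}\mathbf 1$. The observation window meets at most two segments. Replacing $Q$ by $P$ in both gives exactly $\mathbb A_v$.

**Part (b).** The function $F=\max_m\mathcal D_m^\varphi$ is positively homogeneous. Sorting the moduli is a contraction, and the coefficient vector of $\mathcal D^\varphi_m$ has norm at most $\sqrt2\,m^{\varphi-1/2}$. So $F$ is Lipschitz with constant $L_F=\sqrt2\,n^{\max(\varphi-1/2,\,0)}$.

Taking $m=n$ gives $\bar F=\mathbb EF(Z_1,\dots,Z_n)\ge(n/2)^\varphi\,\mathbb E|Z|$. For the combined statistic, the corresponding bounds are $L_F\le\sqrt2(1+\log n)$ and $\bar F\ge c'\sqrt n$. In both cases, $\bar F/L_F$ grows at least as a positive power of $n$.

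The Gaussian process with the autocovariances of a white panel is the i.i.d. array. By Gaussian concentration and a union bound over $b$, the $(1-a)$-quantile under that process is at most
$$
\bar F+L_F\sqrt{2\log(T/a)} .
$$

Under $\mathbb A_v$, we have $\min(\eta,T-\eta)\ge T/\log n$ with probability tending to one. Given such an $\eta$, $\mathcal X_\eta\sim\mathcal N(\mathbf 0,(1+v')I_n)$, where
$$
v'=2v\,\eta(T-\eta)/T^2\ge\log^{-3}n .
$$
By homogeneity and concentration,
$$
F(\mathcal X_\eta)\ge\Big(1+\frac1{3\log^3n}\Big)\bar F-O_{\mathbb P}(L_F).
$$
This exceeds the quantile with probability tending to one. Part (a) transfers the conclusion to the white panel. $\square$
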